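# GRADIENT SIGNS WITH TD MAGNITUDES: WHY THEY CAN BE EXPONENTIALLY SLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schnell, Guastoni and Thuerey proposed GDS-TDM, an update that takes its signs from gradient descent (GD) and its magnitudes from temporal difference (TD) learning. They analyzed it in two dimensions. We show that with $n$ linear features and full-batch on-policy training, it can be exponentially slower than both methods it combines. We construct an open set of zero-reward tasks, with discounts close to one, that TD and GD solve in polynomially many iterations. From a Gaussian initialization, GDS-TDM needs more than $2^n$ iterations on these tasks with high probability, for every constant learning rate. We then fix the discount $\gamma$, take orthonormal features, and add polynomially small Gaussian noise to the GD and TD matrices. In this model we measure speed from the worst initial point, in the limit of small learning rates. For $\gamma<\sqrt3/2$, the speed is bounded below independently of $n$. For $\gamma>\sqrt3/2$, the speed on the worst task is $2^{-n}$ up to polynomial factors, with high probability.

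## 1 INTRODUCTION

Value estimation offers two basic training rules with opposite weaknesses. TD learning (Sutton, 1988) is often quick but can diverge. GD on the squared TD error (Baird, 1995) is stable but often slow. A good combination should at least do well when both rules do well.

Schnell et al. (2025) combine them coordinate by coordinate. Their method, GDS-TDM, moves each parameter in the direction chosen by GD, over the distance chosen by TD. Their Theorem 3 proves convergence for generic problems with two parameters and describes the rate. In an experiment with 100 parameters they see no substantial gain over GD, and they leave open whether this reflects a limitation in higher dimensions.

We show that such a limitation exists and is exponential. For full-batch on-policy training with linear features and zero rewards, our contributions are:

- We construct an open set of tasks on which TD and GD need polynomially many iterations. From most Gaussian initial points, GDS-TDM needs more than $2^n$, whatever its constant learning rate (Theorem 1).
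- We determine, up to polynomial factors, the worst small-learning-rate speed on randomly perturbed tasks with orthonormal features. It is constant below the discount $\sqrt3/2$ and $2^{-n}$ above it (Theorems 2 and 3).

## 2 BACKGROUND

**Linear Value Estimation** A *task* consists of a stationary Markov chain, features in $\mathbb R^n$ and a discount $\gamma\in(0,1)$. Rewards are zero, so the parameter vector $x$ is also the error. Let $\phi,\phi'$ be the features of consecutive states, and put $C=\mathbb E[\phi\phi^T]$ and $M=\mathbb E[\phi\phi'^T]$. The TD matrix and the GD matrix are

$$R=C-\gamma M,\qquad D=(1+\gamma^2)C-\gamma(M+M^T).\tag{1}$$

The loss $L(x)=\frac12x^TDx$ is half the mean squared TD error. Features are *orthonormal* if $C=I$. In that case $\|M\|\le1$ by Cauchy–Schwarz.

**The Three Updates** Write $g=Dx$ and $h=Rx$. GD subtracts $\eta g$ and TD subtracts $\eta h$. GDS-TDM is

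$$x_i^+=x_i-\eta\,\operatorname{sign}(g_i)\,|h_i|.\tag{2}$$

We let $\operatorname{sign}(0)$ be an arbitrary choice of $\pm1$. For all but finitely many $\eta$, including all $\eta<1/\|R\|$, the linear branches of (2) are invertible. Ties then affect only a null set of initial points.

Following Schnell et al., we use the worst-case asymptotic rate $c$. We call its slope $G$ the *speed*:

$$c(\eta)=\limsup_{t\to\infty}\ \sup_{x(0)\ne0}\left(\frac{\|x(t)\|}{\|x(0)\|}\right)^{1/t},\qquad G=\limsup_{\eta\downarrow0}\frac{1-c(\eta)}{\eta}.$$

"With high probability" means with probability tending to one as $n\to\infty$.

**Chain Tasks** Our examples use the deterministic chain $1\to2\to\dots\to N\to\text{terminal}$ with uniform state weights. The first and terminal states have feature vector zero, so identifying them gives a stationary cycle. We call this a *chain task*. We count iterations and place no bound on $N$. The next lemma lets us design the matrices directly.

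**Lemma 1:** Given $\gamma$, $R$ and a symmetric $D$, put $C=(R+R^T-D)/(1-\gamma^2)$ and $M=(C-R)/\gamma$. Suppose that $C\succ0$ and $\|C^{-1/2}MC^{-1/2}\|<1$. Then $(D,R)$ comes from a chain task with discount $\gamma$. The norm condition is equivalent to $R^TC^{-1}R\prec D$.

## 3 THE EXPONENTIAL SLOWDOWN OF GDS-TDM

### 3.1 A Stall in Two Dimensions

Let $\gamma>\sqrt3/2$, $C=I$, $\cos\vartheta=5/(6\gamma)$ and

$$M=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\-\frac12\sin\vartheta&\frac12\cos\vartheta\end{pmatrix}.$$

This matrix has norm one. At $x=(1,0)^T$ it gives $\langle g,h\rangle=(3-4\gamma^2)/48<0$, whereas the zero matrix gives a positive value. Hence $g\perp h$ for some $tM$ with $0<t<1$. Choose orthonormal coordinates along $g$ and $h$, and rescale $x$, which is possible because $\langle x,g\rangle>0$. We obtain a matrix $M_c$ with $\|M_c\|<1$ whose GD and TD matrices satisfy

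$$D_c\binom1z=\binom p0,\qquad R_c\binom1z=\binom0q,\qquad p>0,\ q\ne0.\tag{3}$$

The first coordinate has a gradient but no TD magnitude. The second has a TD magnitude but is already optimal.

This example is degenerate, and it also suggests how the method escapes. The second coordinate zigzags with amplitude of order $\eta$, which gives the first a TD magnitude of order $\eta$. A lower bound for all learning rates has to suppress this effect.

### 3.2 A Lower Bound for Every Learning Rate

We place a sequence of zigzagging coordinates in front of the stalled one. Each has a much smaller amplitude than its predecessor, and the stalled coordinate's TD magnitude depends only on itself and the last of them. Starting from a random point, the algorithm enters this configuration one coordinate at a time.

**Theorem 1:** For every sufficiently large $n$, there are a discount $\gamma$ with $1/(1-\gamma)=n^{O(1)}$, a nonempty open set $\mathcal U$ of pairs $(D,R)$ coming from chain tasks, and a set $X\subset\mathbb R^n$ of standard Gaussian measure $1-o(1)$. For every task in $\mathcal U$:

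i.) The condition numbers of $C$, $D$ and $R$ are $n^{O(1)}$. With suitable constant learning rates, both TD and GD satisfy $\|x^+\|\le(1-n^{-O(1)})\|x\|$.

ii.) For every $x(0)\in X$ and every constant $\eta>0$, GDS-TDM satisfies
$$\|x(t)\|\ge1\qquad\text{for all }t\le2^n.$$

iii.) The same bound holds for every $x(0)\in X$ and every schedule $\eta_t\in[0,2]$.

The learning rates may depend on both the task and the initial point. At the center of $\mathcal U$, TD converges exactly for $0<\eta<2$, so part iii covers its whole stable range.

## 4 THE EFFECT OF RANDOM PERTURBATIONS

Schnell et al. set aside degenerate matrices on the grounds that practical matrices are random. Theorem 1 holds on an open set, but that set may be very small. We therefore turn to smoothed analysis (Spielman & Teng, 2004).

Fix $\gamma\in(0,1)$ and $\nu\ge4$, and put $\sigma=n^{-\nu}$. Given a task $(\bar D,\bar R)$ with orthonormal features, define

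$$D=\bar D+\sigma(Y+Y^T),\qquad R=\bar R+\sigma\Xi,\tag{4}$$

where all entries of $Y$ and $\Xi$ are independent standard Gaussians. With high probability, both perturbations have norm $o(1)$ and

$$\tfrac12(1-\gamma)^2I\preceq D\preceq4I,\qquad R+R^T\succeq(1-\gamma)I,\qquad\|R\|\le2.\tag{5}$$

TD and GD then converge at rates independent of $n$.

### 4.1 What Can Be Guaranteed

**Theorem 2:** Perturb any task with orthonormal features as in (4). With high probability, GDS-TDM satisfies $c(\eta)\le1-\eta\mu/8$ for all $0<\eta\le\mu/16$, where we may take:

i.) $\mu=(3-4\gamma^2)/288$ if $\gamma<\sqrt3/2$. This part also holds without perturbation.

ii.) $\mu=\sigma^2n^{-5}2^{-n}$ for every fixed $\gamma<1$.

### 4.2 A Matching Lower Bound

Neither the threshold in part i nor the base 2 in part ii can be improved.

**Theorem 3:** Fix $\gamma\in(\sqrt3/2,1)$. There are a constant $K$ and, for every large $n$, a chain task with orthonormal features with the following property. With high probability, its perturbation (4) is a chain task with $\|C-I\|=o(1)$, and GDS-TDM satisfies

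$$c(\eta)\ge1-K\eta\,(\eta+2^{-n})\qquad\text{for all }0<\eta\le1/n.$$

**Corollary 1:** In model (4), if $\gamma<\sqrt3/2$, then $G=\Omega(1)$ with high probability for every base task. If $\gamma>\sqrt3/2$, then $G\ge n^{-O(1)}2^{-n}$ with high probability for every base task, and $G=O(2^{-n})$ with high probability for some base task.

### 4.3 The Complete Picture

The proof of Theorem 3 shows why noise fails to remove the stall.

1. We start from (3) and attach $n-2$ weakly coupled coordinates.
2. Each added coordinate can stay near a zero of its gradient or near a zero of its TD update.
3. The perturbation gives the stalled coordinate a nonzero TD magnitude, which depends on these $n-2$ binary choices.
4. As in random number partitioning, some choice cancels this magnitude to within $2^{-n}$.
5. The iteration maintains that choice forever from an open set of initial points.

## 5 RELATED WORK

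The closest work is Schnell et al. (2025), which introduced GDS-TDM and identified its zigzag regime. Our results are consistent with their two-dimensional theorem and limit its extensions. We know of no published lower bound for this method.

On-policy linear TD converges (Tsitsiklis & Van Roy, 1997) and has finite-time guarantees (Bhandari et al., 2018). The relation between $D$ and $R+R^T$ in (1) is a form of the gradient splitting of Liu & Olshevsky (2021), who build on Ollivier (2018). It is known that on-policy TD can increase a squared Bellman error; see Sharifnassab & Sutton (2026) for a tabular example. Lemma 1 is a finite variant of the classical unitary dilation of a contraction.

Taking direction and magnitude from different optimizers also appears in grafting (Agarwal et al., 2020). Sign descent has known counterexamples (Karimireddy et al., 2019) and lower bounds (Tao et al., 2026), but it has no second vector field setting the coordinate step sizes. Du et al. (2017) prove exponential slowness of randomly initialized GD near saddle points. Our losses are strongly convex quadratics.

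We borrow two probabilistic techniques. The second moment argument follows the analysis of number partitioning by Karmarkar et al. (1986). Comparing a Gaussian column with the span of the others is standard in smoothed analysis of condition numbers (Sankar et al., 2006).

## 6 CONCLUSION

The two-dimensional analysis of GDS-TDM cannot be extended to a constant-step iteration bound that is polynomial in dimension, horizon and condition numbers. This remains true on-policy, with random initialization, and after discarding any null set of tasks.

The two lower bounds have different scopes. Theorem 1 covers every constant learning rate, but uses discounts near one and does not quantify its open set. Theorem 3 tolerates polynomially small noise at a fixed discount, but uses the worst initial point and gives an exponential gap only for exponentially small learning rates. We do not settle the smoothed complexity at the best learning rate, or the boundary case $\gamma=\sqrt3/2$.

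## A MATHEMATICAL PROOFS

Notation introduced in a subsection is local to it. In A.2–A.4, $n$ is sufficiently large. In A.3 and A.4, implied constants may depend on $\gamma$ and $\nu$.

### A.1 Lemma 1

The definitions of $C$ and $M$ invert (1). They also give
$$\gamma^2(C-M^TC^{-1}M)=D-R^TC^{-1}R,$$
which proves the equivalence.

Let $\mathcal C$ be the set of pairs $(\sum_t\phi_t\phi_t^T,\sum_t\phi_t\phi_{t+1}^T)$ over finite sequences that begin and end with zero. Sequences can be rescaled and concatenated, so $\mathcal C$ is a convex cone. After rescaling, each element is the pair $(C,M)$ of a chain task.

Let $Q$ be orthogonal. For each standard basis vector $a$, take the sequence $0,Q^Ta,\dots,(Q^T)^ka,0$. Together these give $(kI,(k-1)Q)$, so $(I,Q)\in\overline{\mathcal C}$. Every contraction $W$ is a convex combination of orthogonal matrices, so $(I,W)\in\overline{\mathcal C}$. Multiplying all features by $C^{1/2}$ shows that $\overline{\mathcal C}$ contains every pair satisfying the hypotheses.

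These pairs form an open set. A finite-dimensional convex set contains the interior of its closure, so they lie in $\mathcal C$. ∎

### A.2 Theorem 1

**Construction** Put $\ell=\lfloor\frac12\log_2n\rfloor$ and $m=\lfloor n/\ell\rfloor-2$, so that $m^m\ge2^n$. We use $\ell$ identical decoupled blocks with coordinates $(z_1,\dots,z_m,y,w)$. Leftover coordinates are treated like $w$. Set

$$\theta=1/m,\qquad v_j=1-\theta^j,\qquad z_0=0,\qquad e_j=z_j-v_jy,\qquad d_j=z_j-z_{j-1}.$$

With $\lambda=\theta^6/4$ and $\alpha=\lambda\theta^4/2$, define a block by

$$h_{z_j}=\tfrac12\theta^2d_j,\qquad h_y=\tfrac12\theta^6(y-z_m),\qquad h_w=w,$$
$$x^TDx=\alpha\Big(\sum_je_j^2+m^4y^2+w^2\Big).$$

**Realization and Part i** We have $\sum_jz_jd_j=\frac12\|d\|^2+\frac12z_m^2$, $\|z\|\le m\|d\|$, and $y(y-z_m)\ge\frac12(y^2-z_m^2)$. Hence $x^TRx\ge\lambda\|x\|^2$. Also $\|R\|\le1$ and $\frac\alpha2I\preceq D\preceq\lambda I$.

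Choose $1-\gamma^2=\alpha\lambda/4$. Then $\lambda I\preceq(1-\gamma^2)C\preceq2I$ and $R^TC^{-1}R\preceq\frac\alpha4I\prec D$, so Lemma 1 applies. Moreover,
$$\|I-\lambda R\|^2\le1-\lambda^2,\qquad\|I-D/\lambda\|\le1-\alpha/(2\lambda).$$
Realizability and part i therefore hold throughout a neighborhood of $(D,R)$.

**Initial Points** Call a block *good* if
$$|w|\ge2,\qquad|y|\ge4,\qquad z_1/y\ge1,\qquad\max_j|z_j|\le m.$$
Gaussian blocks are independently good with probability bounded away from zero. Let $X$ be the compact set of points with $\|x\|\le n$ and at least one good block. Its measure is $1-o(1)$.

Fix a good block. For constant $\eta\ge2$, we have $w^+=(1-\eta)w$, so $|w|\ge2$ forever. For schedules in $[0,2]$, we show that $|y|$ does not halve within $m^m$ steps.

By homogeneity and symmetry, normalize the initial $y$ to 1. Initially $|e_j|\le m$ and $z_1\ge1$. We consider the steps up to the first exit of $y$ from $[1/2,1]$ and bound their total effect on $y$.

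**One Step** Put $\tau=\eta_t\theta^2/2\le\theta^2$ and $p=\tau\theta^4|y-z_m|$. While $\max_j|e_j|\le24m^2$, we have $g_y/\alpha=m^4y-\sum_jv_je_j>0$. Thus $y^+=y-p$ and

$$e_j^+=e_j-\tau\operatorname{sign}(e_j)|d_j|+v_jp,\qquad d_j=e_j-e_{j-1}+(1-\theta)\theta^{j-1}y.\tag{6}$$

Since $\big||e_j|-\tau|d_j|\big|\le(1-\tau)|e_j|+\tau|e_j-d_j|$, it follows that

$$|e_j^+|\le(1-\tau)|e_j|+\tau|e_{j-1}|+\tau\theta^{j-1}+p.\tag{7}$$

Call $j$ *trapped* if $|e_j|\le\theta^j/8$. For $12\theta^k\le N\le24\theta^{k-1}$, say that the block is in *state* $(k,N)$ if all $j\le k$ are trapped and $|e_{k+i}|\le iN$ for $1\le i\le m-k$. The initial state is $(0,24m)$.

In every such state, $\max_j|e_j|\le24m^2$. Since $y-z_m=\theta^my-e_m$, we also have

$$p\le2\tau\theta^3N.\tag{8}$$

**Trapped Coordinates Stay Trapped** For $1\le j\le k$, equation (6) gives $\frac14\theta^{j-1}\le d_j\le\frac54\theta^{j-1}$, and (8) gives $p\le\tau\theta^{j-1}/8$. A nonzero $e_j$ therefore moves toward zero. Every step has length at most $2\tau\theta^{j-1}\le\theta^j/8$, so $j$ stays trapped.

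**The Remaining Coordinates Contract** By (7) and (8),

$$|e_{k+i}^+|\le iN-\tau N+2\tau\theta^k+p\le iN-\tau N/2\le i(1-\tau\theta/2)N.$$

We may replace $N$ by $\max\{(1-\tau\theta/2)N,\,12\theta^k\}$. Equation (8) reads $p\le4\theta^2(\tau\theta N/2)$. By telescoping, all steps that begin with $N>12\theta^k$ together lower $y$ by at most $96\theta^{k+1}$.

**Trapping the Next Coordinate** Now let $N=12\theta^k$ and $j=k+1\le m$. Then $p\le24\tau\theta^{k+3}$ and $|d_j|\le14\theta^k$. A step changes $e_j$ by at most $15\theta^{k+2}$, so $e_j$ cannot jump over its trapping interval. There are two cases.

- If $e_j>\theta^j/8$, then $d_j\ge\theta^k/4$. Hence $e_j$ decreases by at least $\tau\theta^k/4-p\ge mp$.
- If $e_j<-\theta^j/8$, then $e_j$ increases by at least $v_jp\ge p/2$.

Until it is trapped, $e_j$ moves monotonically over a distance of at most $13\theta^k$. However long this takes, $y$ falls by at most $26\theta^k$.

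For $k=0$ we need a better bound. The coordinate $z_1$ decreases only when $e_1\ge0$. Then $z_1\ge v_1/2$, and $z_1$ is multiplied by $1-\tau$. So $d_1=z_1\ge1/4$ at all times. Consequently $e_1$ moves by at least $mp$ in both cases, and $y$ falls by at most $13\theta$.

Once $j$ is trapped, the block is in state $(k+1,24\theta^k)$.

**Final Estimates** When $k=m$, each step has $p\le\theta^{m+1}$. During $m^m$ steps, the total decrease of $y$ is therefore at most

$$\sum_{k\ge0}96\theta^{k+1}+13\theta+\sum_{k\ge1}26\theta^k+\theta=O(1/m)<\tfrac12.$$

Undoing the normalization gives $|y|\ge2$. Thus $\|x(t)\|\ge2$ for all $t\le2^n$ in both parts ii and iii, under any tie-breaking.

**Passing to an Open Set** Nearby matrices satisfy $\|R'x\|\ge\lambda\|x\|/2$. For constant $\eta\ge4/\lambda$, this gives $\|x^+\|\ge\eta\|R'x\|-\|x\|\ge\|x\|$. Only a compact range of learning rates remains.

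Suppose that tasks converging to $(D,R)$ violate part ii or iii. Pass to a subsequence along which the initial points and the first $2^n$ learning rates converge, and the first $2^n$ sign vectors are fixed. The limit is a trajectory for $(D,R)$, with some tie-breaking, that has $\|x(t)\|\le1$ for some $t\le2^n$. This is a contradiction. ∎

### A.3 Theorem 2

**Reduction** Assume (5). Suppose that

$$\sum_i|g_i||h_i|\ge\mu\|x\|^2\qquad\text{for all }x.\tag{9}$$

For $\eta\le\mu/16$, expanding the loss gives
$$L(x^+)\le L(x)-\eta\mu\|x\|^2+8\eta^2\|x\|^2\le(1-\eta\mu/4)L(x).$$
Hence $c(\eta)\le1-\eta\mu/8$, and it remains to prove (9).

**Part i** Consider the unperturbed task and a unit vector $x$. Write $\gamma Mx=ux+a$ and $\gamma M^Tx=ux+b$ with $a,b\perp x$. Then $\|b\|^2\le\gamma^2-u^2$ and

$$\langle g,h\rangle=(1-u)(1+\gamma^2-2u)+\|a\|^2+\langle a,b\rangle.$$

The last two terms sum to at least $-\|b\|^2/4$. With $\kappa=1-4\gamma^2/3$, we obtain

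$$4\langle g,h\rangle\ge(3u-2)^2+\gamma^2(3-4u)=\kappa(3u-2)^2+(1-\kappa)(3u-\tfrac52)^2.$$

If $\gamma\le1/2$, then $u\le1/2$ and the right side is at least $\kappa/4$. Otherwise its minimum over $u$ is $\kappa(1-\kappa)/4\ge\kappa/12$. So $\langle g,h\rangle\ge(3-4\gamma^2)/144$. The perturbation changes this by $o(1)$ uniformly in $x$, which proves (9).

**Part ii** Condition on $D$ satisfying (5), and put $\lambda=(1-\gamma)^2/2$. Suppose that $\|R\|\le2$ and that a unit vector $x$ violates (9).

Let $a_j$ and $b_j$ be the smaller and larger of $|g_j|$ and $|h_j|$, and let $i$ minimize $b_i$. Then $\|a\|^2\le\mu$ and $b_i\|a\|\le\mu$. Let $\tau$ be the least integer power of two with $\tau\ge\max(b_i,\sqrt\mu)$. It takes one of $O(n)$ values, and
$$\|a\|\le\delta:=2\mu/\tau\le2\tau.$$

Start with $S=\{j:|g_j|\le|h_j|\}$ and $T=S^c$.

- *Case 1: $\tau\ge\lambda/8$.* The vector $(g_S,h_T)$ lies in the ball $\mathcal B$ of radius $\delta=O(\mu)$.
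- *Case 2: $\tau<\lambda/8$.* Put $i$ into both $S$ and $T$. Then $(g_S,h_T)$ lies in a set $\mathcal B$ that is the sum of a ball of radius $\delta$ and a coordinate segment $[-\tau,\tau]$.

There are $O(n^22^n)$ choices of $(S,T,\mathcal B)$. We fix one and bound the probability that such an $x$ exists.

Let $D_S$ and $R_T$ denote row submatrices, and put $V=\ker D_S$ and $d=\dim V=n-|S|$. Write $x=v+D_S^\dagger g_S$ with $v\in V$. In both cases $\|g_S\|\le\lambda/2$. Since $\|D_S^\dagger\|\le1/\lambda$, we have $\|v\|\ge1/2$. Furthermore,

$$R_Tv=h_T-R_TD_S^\dagger g_S\in\Psi\mathcal B,$$

where the linear map $\Psi$ depends only on $R|_{V^\perp}$ and has norm $O(1)$ when $\|R|_{V^\perp}\|\le2$. Condition on this restriction of $R$.

For an orthonormal basis $u_1,\dots,u_d$ of $V$, the vectors $R_Tu_l$ remain independent Gaussians with covariance $\sigma^2I$. Some coefficient of $v$ in this basis, say the $l$-th, has modulus at least $1/(2\sqrt n)$. Fix $l$ and condition on the other $d-1$ vectors.

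In Case 1, $|T|=d$, so there is a line orthogonal to those vectors. In Case 2, $|T|=d+1$, so there is such a plane. Let $P$ project onto this line or plane. Then
$$PR_Tu_l\in2\sqrt n\,P\Psi\mathcal B.$$
This set has length $O(\sqrt n\mu)$ in Case 1 and area $O(n\delta(\tau+\delta))=O(n\mu)$ in Case 2. The Gaussian density bound gives probability $O(n\mu/\sigma^2)$ in both cases.

Summing over $l$ and $(S,T,\mathcal B)$ gives $O(n^42^n\mu/\sigma^2)=O(1/n)$. ∎

### A.4 Theorem 3

**Construction** Take $M_c,z,p,q$ from (3). Fix $b>0$ with $b^2<p$ and $\|M_c\|+b/\gamma<1$. Put $m=n-2$ and $\beta=b/\sqrt m$.

Let $\bar M$ have upper left block $M_c$, entries $\bar M_{j1}=\beta/\gamma$ for $j\ge3$, and zeros elsewhere. With $C=I$,

$$(\bar Rx)_j=x_j-\beta x_1,\qquad(\bar Dx)_j=(1+\gamma^2)x_j-\beta x_1\qquad(j\ge3).$$

The norm of $\bar M$ is bounded away from 1. Lemma 1 therefore realizes the base pair and, with high probability, its perturbation, with $\|C-I\|=o(1)$. Also with high probability, every row of $D-\bar D$ and $R-\bar R$ has $\ell_1$-norm at most $n^{-2}$.

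**Candidate Directions** Let $\mathcal S$ consist of the sign vectors $s=(s_3,\dots,s_n)$ with sum 0 or 1. Then $|\mathcal S|\ge2^m/(m+1)$. Given $s$, put $F=\{j:s_j=1\}$ and $S=\{2,\dots,n\}\setminus F$. Define $v^s$ by

$$v^s_1=1,\qquad(Dv^s)_i=0\ \ (i\in S),\qquad(Rv^s)_j=0\ \ (j\in F).$$

Without perturbation, this system in the last $n-1$ coordinates is diagonal, with entries bounded away from zero. Its solution $\bar v^s$ has second coordinate $z$, equals $\beta$ on $F$, and equals $\beta/(1+\gamma^2)$ on $S\setminus\{2\}$. The row bounds give, uniformly in $s$,

$$\|v^s-\bar v^s\|_\infty=O(n^{-2}).\tag{10}$$

Neither $v^s$ nor this estimate involves the first row $\xi$ of $\Xi$.

**One Direction Almost Stalls** Put $f_s=(Rv^s)_1$. We show that with high probability some $s$ has $0<f_s\le2^{-n}$.

Let $\Pi$ project orthogonally onto the vectors supported on $\{3,\dots,n\}$ with sum zero. Put $\omega=b\gamma^2/(2+2\gamma^2)$. By (3), the first row of $\bar R$ is a constant multiple $\alpha$ of the second row of $\bar D$. Using $(Dv^s)_2=0$, we find

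$$X_s:=\frac{f_s}{\sigma\omega}=a_s+\langle\Pi\xi,\psi_s\rangle,\qquad\psi_s=\frac{\Pi v^s}{\omega},\qquad a_s=\frac{\langle\chi,v^s\rangle}{\omega},$$

where $\chi=(I-\Pi)\xi-\alpha(Y+Y^T)_{2,\cdot}$. Padding $s$ with two zeros, (10) gives $\|\psi_s-s/\sqrt m\|=O(1/n)$.

The vector $\chi$ is a centered Gaussian whose covariance has bounded norm. Thus $\mathbb E\langle\chi,\bar v^s\rangle^2=O(1)$. With high probability $\|\chi\|\le n$, and then $\omega a_s=\langle\chi,\bar v^s\rangle+o(1)$ for all $s$. By Markov's inequality, the set
$$\mathcal S'=\{s\in\mathcal S:|a_s|\le\sqrt{\log n}\}$$
contains at least half of $\mathcal S$ with high probability.

Condition on all randomness except $\Pi\xi$. Put $\delta=n^32^{-n}$, and let $Z$ count the $s\in\mathcal S'$ with $0<X_s\le\delta$. With $\varphi$ the standard normal density,

$$\mathbb EZ=(1+o(1))\,\delta\sum_{s\in\mathcal S'}\varphi(a_s)=\Omega(2^m\delta n^{-3/2})\to\infty.$$

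Split the pairs $(s,s')$ contributing to $\mathbb EZ^2$ into three groups.

1. If $|\langle s,s'\rangle|\le m^{2/3}$, the covariance matrix of $(X_s,X_{s'})$ is $I+O(n^{-1/3})$. The means have modulus at most $\sqrt{\log n}$, so the joint probability is $(1+o(1))\delta^2\varphi(a_s)\varphi(a_{s'})$.
2. The pairs with $s'=\pm s$ contribute at most $2\mathbb EZ$.
3. By Hoeffding's inequality, at most $2\cdot4^m\exp(-m^{1/3}/2)$ pairs remain. Each has $|\langle s,s'\rangle|\le m-2$, so $\psi_s$ and $\psi_{s'}$ span a parallelogram of area $\Omega(n^{-1/2})$. Its joint probability is therefore $O(\sqrt n\delta^2)$. The group contributes $o((\mathbb EZ)^2)$.

Hence $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$, and $Z>0$ with high probability. Since $\sigma\omega\delta\le2^{-n}$, the claim follows. Fix such an $s$, and write $v=v^s$ and $f=f_s$. The rest of the argument is deterministic.

**Dynamics near This Direction** Let $0<\eta\le1/n$, $\rho=\eta+f$ and $r=4|q|\eta+f/n$. Consider the box $B$ of points $x=v+e$ with

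$$e_1=0,\qquad|e_i|\le r\ \ (i\in S),\qquad0\le e_j\le\rho\ \ (j\in F).$$

On $B$ we have $\|e\|_\infty=O(\rho)=O(1/n)$. The row bounds and (10) give:

- For the first coordinate, $g_1\ge p-b^2-o(1)>0$ and $h_1=f+\bar R_{12}e_2+O(\rho n^{-2})=O(\rho)$.
- For $i\in S$, $g_i=\bar D_{ii}e_i+O(\rho n^{-2})$. Also $|h_2|=|q|+o(1)$, and $|h_i|=\Theta(\beta)$ for $i\ne2$.
- For $j\in F$, $g_j=(1+o(1))\gamma^2\beta>0$, $x_j=(1+o(1))\beta$, and $h_j=e_j+O(\rho n^{-2})$.

A step multiplies $x_1$ by $1-\eta|h_1|$. After rescaling to $x_1=1$, it reads

$$e_i^+=e_i-\eta'\big(\operatorname{sign}(g_i)|h_i|-|h_1|x_i\big),\qquad\eta'=\frac{\eta}{1-\eta|h_1|}=(1+o(1))\eta.\tag{11}$$

We show that a rescaled trajectory stays in $B$ if it starts there with $e_j\ge\rho/n$ for all $j\in F$.

For $i\in S$, the step has length at most $2|q|\eta\le r/2$, and $|h_1x_i|=o(|h_i|)$. If $|e_i|\ge r/2=\Omega(\rho/n)$, then $g_i$ and $e_i$ have the same sign, so the step points toward zero. Hence $|e_i^+|\le r$.

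For $j\in F$, equation (11) becomes

$$e_j^+=(1-\eta')e_j+\eta'x_j|h_1|+O(\eta\rho n^{-2}).\tag{12}$$

This preserves $e_j\le\rho$, because $x_j|h_1|=o(\rho)$. If $e_j\ge\rho/n$, it also gives $e_j^+\ge0$. So the next point lies in $B$.

It remains to restore the lower bound $\rho/n$ after two steps. Put $A=|\bar R_{12}q|$. This is positive because $\bar R_{11}+\bar R_{12}z=0$ and $\bar R_{11}>0$. Each step changes $e_2$ by $(1+o(1))|q|\eta$ in modulus. The formula for $h_1$ therefore yields

$$|h_1|+|h_1^+|\ge A\eta/2-O(\rho n^{-2}),\qquad|h_1|\ge f/2-4A\eta-O(\rho n^{-2}).$$

Combining these with weights $9/10$ and $1/10$ gives $|h_1|+|h_1^+|=\Omega(\rho)$. Applying (12) twice and using $\beta\gg1/n$,

$$e_j^{++}\ge(1-4\eta)\rho/n+\Omega(\eta\beta\rho)-O(\eta\rho n^{-2})\ge\rho/n.$$

**Final Estimates** By induction, the rescaled trajectory stays in $B$ forever. There $|h_1|\le K\rho$ for a constant $K$. The original trajectory therefore satisfies
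$$x_1(t)\ge(1-K\eta\rho)^t\,x_1(0)$$
on an open cone of initial points. Since $\rho\le\eta+2^{-n}$, the theorem follows. ∎

Corollary 1 follows from Theorems 2 and 3 by dividing $1-c(\eta)$ by $\eta$ and letting $\eta\downarrow0$.
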